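# A Tetrachotomy of Ontology-Mediated Tree Queries with a Covering Axiom and a Fork-Free Backbone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dd-sirup is a Boolean conjunctive query mediated by the axioms $A\sqsubseteq F\sqcup T$ and $F\sqcap T\sqsubseteq\bot$. Gerasimova, Kikot, Kurucz, Podolskii and Zakharyaschev gave an explicit AC⁰/NL/P/coNP classification of the dd-sirups whose query is a directed path. We extend it to all tree-shaped queries whose *backbone*, the subtree spanned by the $F$- and $T$-nodes, contains no *fork*, that is, no two edges with the same predicate that both enter or both leave a node. Edges may point in any direction, and the tree is unrestricted outside the backbone. We also determine, without complexity-theoretic assumptions, which of these queries are FO-, linear-datalog- and datalog-rewritable. The boundary between the NL and P cases can be recognised in polynomial time if the whole tree is fork-free, and is coNP-complete to recognise for the full class. A single fork in the backbone invalidates the criterion for coNP-hardness.

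## 1. Introduction

### 1.1. The question

An ontology-mediated query (OMQ) consists of an ontology and a conjunctive query (CQ). Given an OMQ, one would like to know its data complexity and the simplest database language into which it can be rewritten. Gerasimova et al. [1] studied this problem for two very small disjunctive ontologies:

- **(d-sirup)** the ontology $\{A\sqsubseteq F\sqcup T\}$ with a Boolean CQ $q$;
- **(dd-sirup)** the ontology $\{A\sqsubseteq F\sqcup T,\ F\sqcap T\sqsubseteq\bot\}$ with a Boolean CQ $q$.

Here $q$ uses the unary predicates $F,T$ and arbitrary binary predicates. Answering such an OMQ means deciding whether every way of colouring the $A$-nodes of the data by $F$ and $T$ creates a homomorphic image of $q$.

The main theorem of [1] sorts the dd-sirups whose CQ is a *directed path* into four classes by a syntactic test. Its authors ask for explicit classifications for undirected paths, ditrees and undirected trees [1, Section 7.1].

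### 1.2. Our contribution

Call a tree-shaped CQ *taut* if its backbone has no fork. Directed paths are taut. So are all trees in which no binary predicate is repeated, and all ditrees in which sibling edges carry different predicates. Attaching arbitrary trees without $F$- and $T$-labels preserves tautness.

We prove that a dd-sirup with a taut CQ $q$ is

- **(AC⁰)** FO-rewritable if some node of $q$ carries both labels, or one of the labels does not occur;

and otherwise

- **(NL)** NL-complete and linear-datalog-rewritable if $q$ is *thin*;
- **(P)** P-complete and datalog- but not linear-datalog-rewritable if $q$ is not thin and one of the labels occurs exactly once;
- **(coNP)** coNP-complete and not datalog-rewritable if both labels occur at least twice.

Being thin means that the backbone is a periodic path and that $q$ passes an explicit finite family of homomorphism tests (Section 4). For directed paths this is the periodicity of [1], so the tetrachotomy of [1] is a special case. For example, the undirected path
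$$F\xrightarrow{R}T\xleftarrow{S}F\xrightarrow{R}T$$
is coNP-complete, while
$$F\xrightarrow{R}\cdot\xleftarrow{S}T\xrightarrow{R}\cdot\xleftarrow{S}T$$
is NL-complete.

We do not classify trees with forks in the backbone, but we identify two obstacles to doing so. First, there is a minimal ditree CQ with one fork, two $F$-nodes and two $T$-nodes that can be answered in P. Second, recognising thin CQs is coNP-complete, although it takes polynomial time for fork-free trees. So, unless P = NP, linear-datalog-rewritability of tree-shaped dd-sirups has no polynomial-time criterion.

As in [1], the lower bounds glue copies of $q$ together, and the difficulty is to exclude unintended homomorphisms. Our main tool is an orientation of the backbone induced by such a homomorphism. A sink of this orientation yields one of two configurations at a single gluing point, which we exclude mostly by comparing distances. The NL-, P- and coNP-hardness theorems of [1] are not used.

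*Structure of the article.* Section 2 fixes notation. Section 3 gives the example with a fork and describes the data instances used in all reductions. Section 4 treats periodic backbones. Section 5 states the tetrachotomy and reduces it to one hardness theorem, which is proved in Section 6.

### 1.3. Related work

After [1], the closest result is due to Kikot et al. [2]. They divide ditree dd-sirups into FO-rewritable, L-complete and NL-hard ones, without separating NL, P and coNP in general. Lutz and Sabellek [3] prove an AC⁰/NL/P trichotomy for OMQs based on $\mathcal{EL}$, decidable in exponential time. It applies to ditree CQs whose only $F$-node is the root.

A P/coNP dichotomy for all d-sirups follows from the connection with constraint satisfaction [4] and the theorem of Bulatov [5] and Zhuk [6], but it supplies no syntactic criterion. A general sufficient condition for datalog-rewritability is given in [7].

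Propagating truth values along glued copies of $q$ is an idea of [1, 2]. The sink argument is related to the fixed-edge theorem for trees [8] and to the construction of duals of trees [9].

## 2. Preliminaries

We view CQs and ABoxes (data instances) as digraphs with labelled edges and partially labelled nodes. A *twin* is a node labelled both $F$ and $T$. An $A$-node of an ABox is *undecided* if it has neither label. A *colouring* gives each undecided node exactly one of the two labels. Over a twinless ABox, the certain answer to the d-sirup or dd-sirup with CQ $q$ is 'yes' iff $q$ maps homomorphically to every colouring. Hardness refers to logspace reductions.

A twinless CQ containing both labels is a *1-CQ* if one of them occurs exactly once, and a *2-CQ* otherwise.

**Fact 1** ([1, Sections 2, 3.2 and 3.3]). *Let $q$ be a connected CQ.*

1. *The d-sirup and the dd-sirup with $q$ can be answered in coNP.*
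2. *The dd-sirup is FO-rewritable iff $q$ has a twin or lacks one of the labels. For twinless $q$, the same holds for the d-sirup.*
3. *Suppose $q$ is twinless, with a single $F$-node $x$, $T$-nodes $y_1,\dots,y_l$ and binary atoms $q'$. Then the following program with goal $G$ is a rewriting of the d-sirup:*
$$P(x)\leftarrow T(x),\qquad P(x)\leftarrow A(x),q',P(y_1),\dots,P(y_l),\qquad G\leftarrow F(x),q',P(y_1),\dots,P(y_l).$$
4. *Adding $G\leftarrow F(x),T(x)$ turns a (linear) datalog rewriting of the d-sirup into one of the dd-sirup.*

A CQ is *tree-shaped* if its binary atoms form an orientation of a tree, with one atom per edge. Its *backbone* is the smallest subtree containing all labelled nodes. A *fork* is a pair of distinct atoms $R(u,v),R(u,v')$ or $R(v,u),R(v',u)$. A tree-shaped CQ is *taut* if its backbone contains no fork.

We write $[u,v]$ for the path from $u$ to $v$ and $d(u,v)$ for its length. A node is *between* $u$ and $v$ if it is an inner node of $[u,v]$. The *branch* $B(u,v)$ is the subtree with root $u$ formed by all paths from $u$ that start with the first edge of $[u,v]$. A node *lies in* a branch if it is one of its non-root nodes.

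The *word* of a walk has the letter $R$ for each $R$-edge traversed forwards and $R^-$ for each one traversed backwards. We write $\langle u,v\rangle$ for the word of $[u,v]$. A word is *reduced* if it has no factor $RR^-$ or $R^-R$. In a taut CQ, every backbone path has a reduced word and is determined by that word and its first node.

Unless stated otherwise, **$q$ is taut and twinless, contains both labels, and has $m$ nodes**. Every statement has a *dual*, obtained by exchanging $F$ and $T$.

## 3. Initial observations

### 3.1. Why forks are excluded

**Example 2.** Consider the ditree CQ
$$T(t_2),\ R(t_2,t_1),\ T(t_1),\ R(t_1,f_1),\ R(t_1,f_2),\ F(f_1),\ F(f_2),\ S_1(f_1,z_1),\ S_2(f_2,z_2).$$
It is a 2-CQ with exactly one fork, and is not equivalent to any proper subquery. We show that its dd-sirup is in P.

Over a twinless ABox, regard the undecided nodes as propositional variables. Each potential homomorphism gives a clause saying that it does not materialise. Whenever the images of $t_1$ and $t_2$ are distinct undecided nodes, delete the literal for $t_2$. Every clause now has at most one negative literal, so satisfiability is in P. A solution of the new formula clearly avoids the CQ.

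Conversely, take a colouring that avoids the CQ and has an inclusion-minimal set of $T$-nodes. Recolouring an undecided $T$-node $v$ creates a homomorphism sending $f_1$ or $f_2$ to $v$. So $v$ has a $T$-coloured $R$-predecessor, which can serve as the image of $t_2$ whenever $v$ is the image of $t_1$. Hence the colouring satisfies the shortened clauses.

The same argument, with successors in place of predecessors, puts the d-sirup with the $R$-path $F\to FT\to F\to T\to T$ in P. Thus, for d-sirups, a twin can have the same effect as a fork.

### 3.2. Networks and gates

A *network* is an ABox assembled from copies of $q$. In each copy $\kappa$, a non-empty set $O_\kappa$ of labelled nodes is declared *open*, and their labels are replaced by $A$. Open nodes of different copies may then be identified. The $A$-nodes are called *contacts*. The copy of a node $u$ in $\kappa$ is said to have *position* $u$ in $\kappa$. In a colouring, an open position is *flipped* if its colour differs from its label in $q$.

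We use three kinds of building block.

- A *wire* is a copy with two open positions, one $T$-node and one $F$-node.
- A *chain* is a sequence of $m$ wires in which the open $T$-position of each is identified with the open $F$-position of the next. The two remaining open positions are its *$F$-end* and *$T$-end*.
- A *gate* consists of a copy, its *centre*, with a set $O$ of open positions, and a chain for each $p\in O$, the *leg* at $p$. The leg is attached by its $F$-end if $p$ is a $T$-node, and by its $T$-end otherwise. Its other end is the *far end*.

The *clause* of a gate has a variable $z_p$ for each $p\in O$. It occurs negatively if $p$ is a $T$-node and positively otherwise.

Let $\varphi$ be a CNF in which each clause is an instance of the clause of a specified gate. The network $N_\varphi$ has a fresh gate for each clause, and far ends that stand for the same variable are identified. An assignment $\alpha$ gives a colouring $I_\alpha$, in which all contacts of a leg get the value of its variable. In $N_\varphi$, adjacent nodes are joined by exactly one atom, which belongs to exactly one copy. Every far end is at distance at least $m$ from the centre.

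**Lemma 3.**

1. *If $\varphi$ is unsatisfiable, then $q$ maps to every colouring of $N_\varphi$.*
2. *If $\alpha$ satisfies $\varphi$, then every copy has a flipped position in $I_\alpha$, and every wire has exactly one.*
3. *A homomorphism from $q$ to a colouring of $N_\varphi$ maps backbone paths to non-backtracking walks that use only backbone edges of copies.*

*Proof.* (1) In a colouring that avoids $q$, every copy has a flipped position. So if the $T$-end of a chain is coloured $T$, then so is its $F$-end. Let $p$ be a flipped position of a centre. If $p$ is a $T$-node, it is coloured $F$, and hence so is the far end of its leg. The other case is dual. Thus the colours of the far ends satisfy $\varphi$.

(2) is immediate.

(3) A walk with a reduced word does not backtrack. Every backbone edge is on a path between two labelled nodes, whose image joins two coloured nodes. A non-backtracking walk between coloured nodes cannot enter a pendant tree without coloured nodes. ∎

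We say that $q$ *encodes* a finite set of clause forms if each form can be assigned a fixed twinless ABox, with an undecided node for each of its variables, such that the following holds. For every CNF $\varphi$ built from these forms, take one such ABox per clause and identify the nodes that stand for the same variable. Then $q$ maps to every colouring of the result iff $\varphi$ is unsatisfiable. We use the sets
$$\mathrm{IMP}=\{z,\ \neg z,\ z_1\to z_2\},\qquad \mathrm{HORN}=\{z,\ \neg z,\ z_1\wedge z_2\to z_3\},$$
and the set 3CNF of all clauses with one to three literals.

## 4. Linear-datalog-rewritability for periodic backbones

The backbone of $q$ is *periodic* if, up to duality, $q$ has a single $F$-node $x=y_0$ and the backbone is a path from $x$ through the $T$-nodes $y_1,\dots,y_l$ with
$$\langle y_0,y_1\rangle=\dots=\langle y_{l-1},y_l\rangle=:w.$$
We assume this throughout the section.

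A *tripod* is a gate with $O=\{x,y_i,y_j\}$, where $1\le i<j\le l$. Each wire in its legs may have any of $y_1,\dots,y_l$ open. For $k\in\{i,j\}$, let $I_k$ be the colouring of the tripod in which the contacts of the leg at $y_k$ are coloured $T$ and all other contacts $F$. The tripod is *live* if $q$ maps to neither $I_i$ nor $I_j$.

We call a taut CQ **thin** if its backbone is periodic and it has no live tripod. If $l=1$, there are no tripods and $q$ is thin.

**Lemma 4.** *Let $l\geq2$, let $N_\varphi$ be built from tripods and gates with one leg, and let $\alpha$ satisfy $\varphi$. For every homomorphism $h\colon q\to I_\alpha$, there is a tripod, with open positions $x,y_i,y_j$, such that one of the following holds.*

- **(a)** *For $n\le i$, $h(y_n)$ is the position $y_n$ of the centre. For $n>i$, it is a $T$-position of a wire in the leg at $y_i$.*
- **(b)** *For $n\le j-i$, $h(y_n)$ is the position $y_{i+n}$ of the centre. For $n>j-i$, it is a $T$-position of a wire in the leg at $y_j$.*

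*Proof.* As $ww$ is reduced, $w$ and its inverse start with different letters. So each passage from $h(y_n)$ to $h(y_{n+1})$ is a step from some position $y_k$ to $y_{k+1}$ within one copy.

Let the first step start at position $y_k$ of a copy $\kappa$. If all $l$ steps stayed in $\kappa$, then $\kappa$ would have no flipped position. So the walk leaves $\kappa$ at an open position $y_c$ with $c>k$. Here $y_k$ is coloured $F$, and $y_{k+1},\dots,y_c$ are coloured $T$.

This cannot happen in a wire, whose two contacts have the same colour. Nor can it happen in a centre whose only open position is flipped. So $\kappa$ is the centre of a tripod. If $k=0$, then neither $x$ nor $y_i$ is flipped. Hence $y_j$ is flipped and $c=i$, which gives (a). Otherwise $k=i$ and $c=j$, which gives (b). ∎

The lemma applies in particular to the colourings $I_i$ and $I_j$ of a single tripod.

**Theorem 5.** *If $q$ is taut and thin, then its d-sirup and dd-sirup are linear-datalog-rewritable.*

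*Proof.* If $l=1$, the program in Fact 1(3) is linear. For $l\ge2$, we show that it can be evaluated while remembering only boundedly many derived facts.

Fix an ABox. A *placement at* $v$ is a homomorphism $g$ from the binary atoms of $q$ to the ABox with $g(x)=v$. Its *inputs* are $g(y_1),\dots,g(y_l)$. For a set $S$ of nodes, let $D(S)$ consist of $S$, all $T$-nodes, and all $A$-nodes that have a placement with inputs in $S$. The *rank* of $v$ is the least $r$ with $v\in D^r(\emptyset)$. By Fact 1(3), the answer to the d-sirup is 'yes' iff some $F$-node has a placement whose inputs all have ranks.

Call $S$ *$K$-reachable* if there is a sequence $\emptyset=S_0,\dots,S_n=S$ of sets of size at most $K$ with $S_{k+1}\subseteq D(S_k)$. For fixed $K$, these sets are computed by a linear datalog program of arity at most $K$. A node in $D^r(S)$ has a derivation from $S$ with at most $(l+1)^r$ nodes. Therefore:

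> (∗) If $S$ is $K$-reachable, $S'\subseteq D^r(S)$ and $K\ge|S|+|S'|(l+1)^r$, then $S'$ is $K$-reachable.

A *thread at* $v$ is a sequence of $m$ placements, the first at $v$ and each later one at an input of its predecessor. Its *support* is the set of all their inputs, and has size at most $lm$. A node is *deep* if it is an input of the last placement of some thread. The inputs of a placement at a deep node are deep. A ranked node is *high* if its rank exceeds $m$, and *low* otherwise. Put $K=lm\,(1+(l+1)^{m+l})$.

**Claim 5.1.** *Every deep high node $v$ has a thread with $K$-reachable support.*

We use induction on the rank. If $v$ has rank $m+1$, following inputs of maximal rank gives a thread with support in $D^m(\emptyset)$, and (∗) applies.

Otherwise take a placement $g$ at $v$ whose inputs have smaller ranks. Let $i_1<\dots<i_p$, with $p\geq1$, be the indices of its high inputs. Each of these inputs has a thread with $K$-reachable support. We show the following for $s=p,\dots,1$:

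> There are a $K$-reachable set $S$ with $|S|\le lm$, a placement $g'$ agreeing with $g$ on $y_0,\dots,y_{i_s}$, and a thread $\theta'$ at $g(y_{i_s})$ such that $D^{m+p-s}(S)$ contains the support of $\theta'$ and all $g'(y_n)$ with $n\ge i_s$.

For $s=p$, take $g'=g$, the thread given by induction, and its support as $S$. Then $g(y_{i_p})\in D(S)$, and the later inputs are low.

Suppose $S,g',\theta'$ work for $s+1$. Put $i=i_s$ and $j=i_{s+1}$, and let $\theta$ be a thread at $g(y_i)$ with $K$-reachable support. The placement $g'$, the threads $\theta$ and $\theta'$, and a thread witnessing that $v$ is deep define a homomorphism $\pi$ from the binary atoms of a tripod to the ABox. This tripod is not live, so there is a homomorphism $h$ as in Lemma 4.

- In case (a), $\pi h$ is a placement that agrees with $g$ on $y_0,\dots,y_i$ and has its later inputs in the support of $\theta$. Replace $S,g',\theta'$ by that support, $\pi h$ and $\theta$.
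- In case (b), $\pi h$ is a placement at the $A$-node $g(y_i)$. Each of its inputs is a low input of $g$, or $g(y_j)$, or in the support of $\theta'$. So all of them are in $D^{m+p-s-1}(S)$, and $g(y_i)\in D^{m+p-s}(S)$. Keep $S$ and $g'$. The new thread is $\pi h$ followed by the first $m-1$ placements of $\theta'$.

For $s=1$, the inputs of $g'$ before index $i_1$ are low. So $g'$, followed by the first $m-1$ placements of $\theta'$, is a thread at $v$ with support in $D^{m+l}(S)$. By (∗), this proves the claim.

By the claim and (∗), $\{v\}$ is $K$-reachable for every deep ranked node $v$. Now let $L_1$ be the set of inputs of a placement witnessing the answer 'yes'. To obtain $L_{k+1}$, choose a placement with ranked inputs at each node of $L_k$ that is not a $T$-node, and collect these inputs.

Then $L_1\subseteq D^m(L_m)$, and $L_m$ consists of at most $l^m$ deep ranked nodes. Reaching them one at a time shows that $L_m$ is $(K+l^m)$-reachable. By (∗), $L_1$ is $K'$-reachable for $K'=K+l^m+l(l+1)^m$.

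Conversely, every node of a reachable set is ranked. So the answer is 'yes' iff some $F$-node has a placement with a $K'$-reachable set of inputs, which is a linear datalog condition. Fact 1(4) covers the dd-sirup. ∎

For fork-free trees, thinness reduces to a single test. Call a branch of $q$ *absorbed* if its binary atoms map into every chain with the root sent to the $F$-end. Only the first $m-1$ wires can be used, so we may think of chains as infinite here. Let $B_i=B(y_i,y_{i+1})$.

**Theorem 6.** *Suppose the whole of $q$ is fork-free and its backbone is periodic with $l\ge2$. Then $q$ is thin iff $B_1$ is absorbed, and this can be checked in polynomial time.*

*Proof.* Here every path of $q$ is mapped to a non-backtracking walk.

Suppose $B_1$ does not map into a chain $L$. Take a tripod with $i=1$, $j=2$ and a copy of $L$ at both $y_1$ and $y_2$. In either case of Lemma 4, $h$ would map $B_1$ into $L$. So this tripod is live.

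Suppose $B_1$ is absorbed. We show by induction that every $B_i$ is. Given a chain $L$, prefix it with a wire in which $y_1$ is open, and map $B_i$ into the result. Then $y_{i+1}$ goes to the $F$-end of $L$. The branch $B_{i+1}$ goes either into $L$ or into the branch $B_1$ of the new wire, which itself maps into $L$.

Now, in any tripod, map $B_i$ into the leg at $y_i$ and the rest of $q$ identically to the centre. The nodes $y_{i+1},\dots,y_l$ land on $T$-positions of the leg. So $q$ maps to $I_i$, and $q$ is thin.

For the algorithm, let $B$ be a branch and $1\le c\le l$. Let $u_c$ be the node of $B$ reached from the root by the word $w^c$, if there is one. Then $B$ is absorbed iff the following hold for every $c$:

- $B$, with everything beyond $u_c$ removed, maps into $q$ with the root sent to $x$;
- each branch of $B$ leading from $u_c$ away from the root either maps into $q$ with $u_c$ sent to $y_c$, or is absorbed.

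Indeed, these conditions say that $B$ maps into every chain whose first wire has $y_c$ open. The recursion goes to smaller branches, and $q$ has fewer than $2m$ branches. ∎

If $q$ is a directed path, $B_1$ has a word $w^{l-1}\tau$. It is absorbed iff $\tau$ is a prefix of $www\cdots$. This is the periodicity condition of [1].

**Theorem 7.** *Deciding whether a taut CQ is thin is coNP-complete. It is coNP-hard already for the backbone $F\xrightarrow{R}T\xrightarrow{R}T$.*

*Proof.* Tripods have polynomial size, and the existence of a homomorphism from a tree can be checked in polynomial time. This gives the upper bound.

Let $\psi$ be a CNF with variables $p_1,\dots,p_n$ and clauses $C_1,\dots,C_k$, none contained in another. Give the literals $p_i$ and $\neg p_i$ the *depths* $3i-2$ and $3i-1$. We use two kinds of rooted tree.

- $D_j$ is a directed $R$-path of length $3n$, with an outgoing $M$-edge at the depth of each literal of $C_j$.
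- For $J\subseteq[k]$, the tree $E_J$ has a root $r$ and an atom $S(r,c)$. For each $j\in J$, it also has an atom $S(d_j,c)$ and a copy of $D_j$ rooted at $d_j$.

To obtain $q_\psi$ from the backbone $x\to y_1\to y_2$, attach an outgoing $M$-edge at $x$, all the trees $E_{[k]\setminus\{j\}}$ at $y_1$, and $E_{[k]}$ at $y_2$.

Let $e$ denote the position $y_1$ of the first wire of a chain. For $i=1,2$, the CQ maps to the colouring $I_i$ of a tripod iff $E_{[k]}$ maps into the leg at $y_i$ with its root at $e$. Necessity follows from Lemma 4. For sufficiency, send $x,y_1,y_2$ to $x,y_1,e$ if $i=1$, and to $y_1,y_2,e$ if $i=2$. In the second case, the contact $y_1$ has an $M$-edge from its leg, and every $E_J$ maps into $E_{[k]}$.

A map of $E_{[k]}$ at $e$ must send $c$ to the corresponding node of some $E_{[k]\setminus\{j\}}$. As no clause contains another, $d_j$ must then go to $e$. So $E_{[k]}$ maps at $e$ iff some $D_j$ does.

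The nodes of $D_j$ with an outgoing $M$-edge have to go to the path joining the two ends of the chain. On that path, exactly the contacts have an $M$-edge. Let $U\subseteq[3n]$ be the set of distances from $e$, in the forward direction, at which the path has a non-contact. The sets $U$ arising from chains are exactly those without two consecutive numbers. No $D_j$ maps at $e$ iff $U$ contains the depth of a literal from every clause.

Such a $U$ exists iff $\psi$ is satisfiable. So $q_\psi$ is thin iff $\psi$ is unsatisfiable. ∎

## 5. AC⁰/NL/P/coNP-tetrachotomy of dd-sirups with a taut CQ

**Theorem 8 (tetrachotomy).** *Let $Q$ be a dd-sirup with any taut CQ $q$, or a d-sirup with a twinless taut CQ $q$.*

- **(AC⁰)** *$Q$ is FO-rewritable iff $q$ has a twin or lacks one of the labels.*

*Otherwise:*

- **(NL)** *if $q$ is thin, then $Q$ is linear-datalog-rewritable and NL-complete;*
- **(P)** *if $q$ is a 1-CQ that is not thin, then $Q$ is datalog-rewritable, not linear-datalog-rewritable, and P-complete;*
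- **(coNP)** *if $q$ is a 2-CQ, then $Q$ is not datalog-rewritable and is coNP-complete.*

*Proof.* The first item and the upper bounds follow from Fact 1 and Theorem 5. By Theorems 10 and 11 below, $q$ encodes IMP, HORN and 3CNF in the three remaining cases, respectively. Unsatisfiability for these sets is NL-, P- and coNP-hard.

For non-rewritability we use the standard transfer along gadget reductions (cf. [12]). View a CNF as a relational structure on its variables. A node of the encoding ABox is either a variable or a named node in the gadget of a clause. So it is described by a bounded tuple of variables and one of finitely many tags. For fixed tags, each ABox atom is a disjunction of conjunctions of clause atoms and equalities.

Substituting these descriptions into a (linear) datalog rewriting gives a (linear) datalog program for unsatisfiability. But HORN unsatisfiability, which is path system accessibility, is not definable in linear datalog [10]. Unsolvability of three-variable linear equations modulo 2 is not definable in datalog [11], and hence neither is 3CNF unsatisfiability. ∎

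Together with Theorems 6 and 7, this gives:

**Corollary 9.** *For dd-sirups with a taut CQ, FO- and datalog-rewritability are decidable in polynomial time. Deciding linear-datalog-rewritability is coNP-complete, and is in polynomial time for fork-free CQs.*

**Theorem 10.** *If $q$ is taut, has a periodic backbone and is not thin, then $q$ encodes HORN.*

*Proof.* Use a live tripod for $z_1\wedge z_2\to z_3$, and gates with $O=\{x\}$ and $O=\{y_1\}$ for the unit clauses. By Lemma 3(1), it suffices to exclude a homomorphism $h\colon q\to I_\alpha$ when $\alpha$ satisfies $\varphi$.

By Lemma 4, $h(x)$ is in the centre of a tripod. All of $h(q)$ is within that tripod, because its legs have length at least $m$. In case (a), $h$ is then a homomorphism to $I_i$, and in case (b) to $I_j$. Both contradict liveness. ∎

## 6. Proving hardness: the sink technique

**Theorem 11.** *Let $q$ be taut and twinless and contain both labels.*

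1. *$q$ encodes IMP.*
2. *If $q$ is a 1-CQ whose backbone is not periodic, then $q$ encodes HORN.*
3. *If $q$ is a 2-CQ, then $q$ encodes 3CNF.*

By Lemma 3, we only have to exclude homomorphisms from the backbone into the backbones of the copies. So in this section **all nodes, edges and branches are those of the backbone**.

### 6.1. Locating unintended homomorphisms

For a labelled node $p$, let $\delta(p)$ be its distance to the nearest node with the opposite label. For a set $O$ of labelled nodes, let $\delta_O(p)$ be its distance to the nearest other node that is in $O$ or has the opposite label.

A *sort* is a pair $\{t,f\}$ of a $T$-node and an $F$-node with
$$\delta(t)+\delta(f)>d(t,f).\tag{1}$$
This holds, in particular, if $\delta(t)=d(t,f)$ or $\delta(f)=d(t,f)$.

From now on, gates are *sorted*: each $p\in O$ has a sort $\sigma_p$, and all wires of the leg at $p$ have the open positions $\sigma_p$. Let $p^*$ be the member of $\sigma_p$ whose label is opposite to that of $p$, and $p^\circ$ the other member. The contact at $p$ has position $p$ in the centre and position $p^*$ in the adjacent wire. Variables are sorted too, and each may only be used for legs of its own sort.

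Let $\alpha$ satisfy such a sorted CNF $\varphi$. In each copy, fix a position that is flipped in $I_\alpha$ and call it the *witness* of the copy. Each contact has at most two positions, one $T$-node and one $F$-node. If it has the same position in two copies, they are wires of the same sort and colour, and so have the same witness.

**Lemma 11.1 (sink lemma).** *For every homomorphism $h\colon q\to I_\alpha$, there is a node $u$ such that $c=h(u)$ is a contact with two positions, and one of the following holds.*

- **(crossing)** *The node $u$ is between the positions $t$ and $f$ of $c$. The first edge of $[u,f]$ is mapped into a copy where $c$ has position $t$, and the first edge of $[u,t]$ into a copy where $c$ has position $f$.*
- **(substitution)** *The positions of $c$ are $u$ and some $u'$. For some copy $\kappa$ in which $c$ has position $u$, the node $u$ is between $u'$ and the witness $z$ of $\kappa$. The first edge of $[u,z]$ is mapped into a copy where $c$ has position $u'$.*

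*Proof.* Each edge $e$ is mapped into a unique copy $\kappa(e)$, where its image is the copy of some edge $\hat e$. Orient $e$ as follows:

- if $\hat e\ne e$, towards the side of $e$ that contains $\hat e$;
- if $\hat e=e$, towards the side that contains the witness of $\kappa(e)$.

A finite oriented tree has a sink $u$. For an edge $e$ at $u$, let $\rho(e)$ be the position of $h(u)$ in $\kappa(e)$.

If $\rho(e)=u$, then $e$ and $\hat e$ both leave $u$ with the same letter, and so $\hat e=e$ by tautness. If $\rho(e)\ne u$, then $\hat e\ne e$. Since $e$ points to $u$, the node $\rho(e)$ then lies in a branch at $u$ that does not contain $e$.

Suppose $\rho(e)=u$ for some $e$, and let $z$ be the witness of $\kappa(e)$. We have $z\ne u$ because $h$ preserves labels. Let $e'$ be the first edge of $[u,z]$. If $\rho(e')=u$, then $\kappa(e')$ also has witness $z$, and $e'$ would point away from $u$. So $u'=\rho(e')$ differs from $u$ and does not lie in $B(u,z)$. This is a substitution.

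Suppose now that $\rho(e)\ne u$ for all $e$ at $u$. Take any such $e$, put $a=\rho(e)$, and let $e'$ be the first edge of $[u,a]$. Then $b=\rho(e')$ does not lie in $B(u,a)$. So $a$ and $b$ are the two positions of $h(u)$, and $u$ is between them. For the first edge $e''$ of $[u,b]$ we have $\rho(e'')\neq b$, and so $\rho(e'')=a$. This is a crossing. ∎

Consider a crossing. The image of $[u,f]$ starts at position $t$ of a copy $\kappa$ and ends at an $F$-coloured node. It follows a path in $\kappa$ at least until it meets another open position or an $F$-node. Arguing dually for $[u,t]$ and its copy $\kappa'$, we obtain
$$d(u,f)\ge\delta_{O_\kappa}(t),\qquad d(u,t)\ge\delta_{O_{\kappa'}}(f),\qquad d(u,f)+d(u,t)=d(t,f).\tag{2}$$
For the open positions of a wire, $\delta_{O_\kappa}$ coincides with $\delta$.

### 6.2. Representing clauses by clean gates

A sorted gate is *clean at* $p\in O$ if the following hold.

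- **(C0)** $p^*$ is not between $p$ and $p^\circ$. This is automatic if $p\in\sigma_p$.
- **(C1)** In no coloured network containing the gate can a crossing occur at the contact at $p$.
- **(C2)** If $p$ is between $p^*$ and some $o\in O$, then $B(p,o)$ has no homomorphism into the leg at $p$ that sends $p$ to the attached end. Here the contacts of the leg are coloured with the label of $p$.

The gate is *clean* if it is clean at every $p\in O$. By (2), condition (C1) follows from
$$\delta_O(p)+\delta(p^*)>d(p,p^*).\tag{3}$$

**Lemma 11.2.** *If a sorted CNF $\varphi$ uses only clean gates, then $q$ maps to every colouring of $N_\varphi$ iff $\varphi$ is unsatisfiable.*

*Proof.* One direction is Lemma 3(1). For the other, suppose $\alpha$ satisfies $\varphi$ and $h\colon q\to I_\alpha$, and apply Lemma 11.1.

A crossing between two wires contradicts (1) and (2). A crossing at a centre contradicts (C1).

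Consider a substitution in which $\kappa$ is a wire. Then $z$ is its other open position. If $c$ joins only wires, then $u'=z$, which is impossible. If $c$ is the contact at position $p$ of a centre, then $u=p^*$, $z=p^\circ$ and $u'=p$, contrary to (C0).

So $\kappa$ is a centre, $u=p\in O$, $u'=p^*$ and $z\in O$. The leg at $p$ is coloured with the label of $p$. The paths from $p$ in $B(p,z)$ are mapped to non-backtracking walks that enter the leg and are too short to leave it. This contradicts (C2). ∎

**Lemma 11.3.**

1. *For each sort, there are clean gates for $z$ and $\neg z$.*
2. *Let $\sigma=\{t,f\}$ and $\sigma'=\{t',f'\}$ be sorts such that $t$ is not between $f$ and $f'$, and $f'$ is not between $t$ and $t'$. Then there is a clean gate for $z\to z'$, with $z$ of sort $\sigma$ and $z'$ of sort $\sigma'$.*

*Proof.* For (1), let $O$ consist of one member of the sort. For (2), take $O=\{t,f'\}$, $\sigma_t=\sigma$ and $\sigma_{f'}=\sigma'$. In both cases (3) is an instance of (1), and (C2) is vacuous. ∎

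A closest pair of oppositely labelled nodes is a sort. Taking $\sigma=\sigma'$ to be such a pair proves **Theorem 11(1)**.

Call two sorts *linked* if implications between them in both directions can be expressed by clean gates, possibly with auxiliary variables. Values can then be copied between the two sorts. An *AND-gate* is a clean gate for $z_1\wedge z_2\to z_3$, and an *OR-gate* is one for $z_3\to z_1\vee z_2$.

If there is an AND-gate with linked sorts, then $q$ encodes HORN. If there are an AND-gate and an OR-gate with all their sorts linked, then $q$ encodes 3CNF. Indeed, together with unit clauses they give $\neg z_1\vee\neg z_2$ and $z_1\vee z_2$, hence negation, and hence every clause with at most three literals. It remains to find these gates.

A $T$-node $t$ is a *hub* if it is between every other $T$-node and every $F$-node. For a hub $t$ and an $F$-node $f$, put $w=\langle f,t\rangle$. Let $\Pi(f)$ be the set of $T$-nodes $y$ such that $[f,y]$ has a word $w^n$, $n\geq1$, with a $T$-node after each copy of $w$. By tautness and the hub property,
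$$\text{if } y\in\Pi(f)\text{ and }y'\text{ is a $T$-node with }\langle t,y'\rangle=\langle f,y\rangle,\text{ then }y'\in\Pi(f).\tag{4}$$

**Lemma 11.4.** *Suppose there are at least two $T$-nodes and $t$ is a hub. For at most one $F$-node $f$ does $\Pi(f)$ contain all $T$-nodes. For every other $F$-node $f$, there is an AND-gate all of whose legs have the same sort $\{t',f\}$, for some $T$-node $t'$.*

*Proof.* If $\Pi(f)$ contains all $T$-nodes, then $\langle f,t\rangle$ is the word from $t$ to the nearest other $T$-node. This determines $f$.

Otherwise, let $t'$ be a $T$-node outside $\Pi(f)$ that is nearest to $t$. We have $\delta(f)=d(f,t)$ and $\delta(t')>d(t',t)$, so $\sigma=\{t',f\}$ is a sort. Take $O=\{t,t',f\}$ and give all three legs the sort $\sigma$. Condition (C0) holds, and so does (3) at $t$ and at $f$. Condition (C2) is vacuous at $t'$ and at $f$. Two checks remain.

*(C2) at $t$.* A homomorphism of $B(t,t')$ into the leg sends $t'$ along the word $\langle t,t'\rangle$ from position $f$ of the adjacent wire. Since $d(t,t')<d(f,t')$, this walk does not reach the next contact. So it ends at a $T$-node $y$ with $\langle f,y\rangle=\langle t,t'\rangle$. Then $y$ is nearer to $t$ than $t'$ is, and so $y\in\Pi(f)$. By (4), $t'\in\Pi(f)$, a contradiction.

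*(C1) at $t'$.* For a crossing with node $u$, (2) gives $d(u,f)\ge d(t',t)$ and $d(u,t')\ge d(f,t)$. Both are equalities, as both sides add up to $d(f,t')$. The minima $\delta_O(t')$ and $\delta(f)$ are attained only at $t$. So $h$ maps $[f,u]$ onto $[t,t']$ in the centre, and $[u,t']$ onto $[f,t]$ in the wire.

Let $y$ be the last $T$-node before $t'$ on $[f,t']$. By the choice of $t'$, we have $y\in\Pi(f)$. The node $y$ is not between $u$ and $t'$, because the wire has no $T$-coloured node between $f$ and $t$. So $y$ is on $[f,u]$. Its image is then a $T$-node $y'$ on $[t,t']$ with $\langle t,y'\rangle=\langle f,y\rangle$. As $y'$ is farther from $f$ than $y$ is, $y'=t'$. Again (4) gives $t'\in\Pi(f)$, a contradiction. ∎

A labelled node is *straddled* if it is between two nodes with the opposite label. The rest of the proof depends on whether such nodes exist.

### 6.3. Queries without straddled nodes

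In this case, all sorts are linked by Lemma 11.3(2). Also, at each $T$-node, all $F$-nodes lie in a single branch.

**Lemma 11.5.** *Suppose no node is straddled and there are at least two $T$-nodes. Then there is an AND-gate, unless $q$ has a single $F$-node and a periodic backbone.*

*Proof.* Let $\{t,f\}$ be a closest pair of oppositely labelled nodes. If $t$ is a hub, Lemma 11.4 gives an AND-gate unless $f$ is the only $F$-node and $\Pi(f)$ contains all $T$-nodes. In that exceptional case the backbone is periodic.

Otherwise some $T$-node $t'\ne t$ lies in $B(t,f)$. Among all such $t'$ and all $F$-nodes $f'$, choose a pair with $d(t',f')$ minimal. Then $\{t',f'\}$ is a sort. Take
$$O=\{t,t',f\},\qquad\sigma_t=\sigma_f=\{t,f\},\qquad\sigma_{t'}=\{t',f'\}.$$

Inequality (3) is clear at $t$ and $f$. At $t'$, we have
$$\delta_O(t')=\min\{d(t',f'),d(t',t)\},\qquad\delta(f')\ge\min\{d(t',f'),d(t,f')\}.$$
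The second bound holds because every $T$-node not lying in $B(t,f)$ is reached from $f'$ through $t$. As $t'$ and $f'$ lie in the same branch at $t$, we have $d(t',t)+d(t,f')>d(t',f')$. Hence (3) holds at $t'$.

Condition (C2) is vacuous. By choice, $t$ is not between $f$ and $t'$. As nothing is straddled, $f$ is not between $t$ and $t'$, and $t'$ is not between $f'$ and $f$. If $t'$ were between $f'$ and $t$, it would also be between $f$ and $t$, contradicting the choice of $\{t,f\}$. ∎

This lemma and its dual prove Theorem 11(2) and (3) when no node is straddled.

### 6.4. Queries with straddled nodes

Let $a$ be straddled. We state the lemmas for an $F$-node $a$ and use their duals as needed. A branch at $a$ is *mixed* if nodes with both labels lie in it, and *pure* if $T$-nodes but no $F$-nodes lie in it.

**Lemma 11.6.** *Let $C$ be a mixed branch at $a$ in which no straddled node lies. Let $\sigma=\{t,f\}$ be a closest pair of oppositely labelled nodes lying in $C$. Then $\sigma$ is a sort. If $t,f$ are the only open positions of a gate that lie in $C$, and $\sigma_t=\sigma_f=\sigma$, then the gate is clean at $t$ and $f$.*

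*Proof.* We have
$$\delta_O(t)\ge\min\{d(t,f),d(t,a)\},\qquad \delta_O(f)\ge\min\{d(t,f),d(f,a)\}.$$
Also $d(t,a)+d(a,f)>d(t,f)$. So $\delta_O(t)+\delta_O(f)>d(t,f)$, which gives both (1) and (3).

If $t$ were between $f$ and another open position, it would be between $f$ and $a$, and so straddled. If $f$ were between $t$ and another open position, it would be between $t$ and $a$. Since some other branch at $a$ contains a $T$-node, $f$ would then be straddled. So (C2) is vacuous. ∎

For pure branches, (C2) is not vacuous. We need a fact about words, which we prove by the standard action of a free group on the real line.

**Lemma 11.7.** *A non-empty concatenation of non-empty suffixes of a reduced word does not cancel to the empty word.*

*Proof.* Let the word be $\ell_1\cdots\ell_n$. Require the letter $\ell_i$ to send $i-1$ to $i$, with $R^-$ acting as the inverse of $R$. Since the word is reduced, the requirements on each $R$ form a strictly increasing partial map. Extend it to an increasing bijection of $\mathbb R$.

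A non-empty suffix sends some $k<n$ to $n$. So it sends every point $\ge n$ to a point $>n$. Hence no non-empty concatenation of such suffixes acts as the identity. ∎

If a $T$-node $t$ lies in a pure branch at $a$, then $\delta(t)=d(t,a)$, and so $\{t,a\}$ is a sort.

**Lemma 11.8.** *Let $Z$ be the set of $T$-nodes lying in a non-empty family of pure branches at $a$. Let $z$ be a $T$-node outside $Z$ that is nearest to $a$. Then there is $t\in Z$ such that $B(a,z)$ has no homomorphism into the $F$-coloured chain of sort $\{t,a\}$ that sends $a$ to the $T$-end.*

*Proof.* Suppose such a homomorphism exists for every $t\in Z$. The image of $[a,z]$ enters each wire it visits at position $t$, and ends at a $T$-position $t'\ne t$. So $\langle t,t'\rangle$ is a non-empty suffix of $\langle a,z\rangle$.

If $t'\notin Z$, then $a$ is between $t$ and $t'$. This gives $d(a,t')<d(t,t')\le d(a,z)$, contrary to the choice of $z$.

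So $t\mapsto t'$ maps $Z$ to itself and has a cycle. The words $\langle t,t'\rangle$ along this cycle concatenate to the word of a closed walk in a tree, which cancels to the empty word. This contradicts Lemma 11.7. ∎

**Lemma 11.9.** *Let $B$ be a branch at $a$ in which a $T$-node and all straddled nodes other than $a$ lie. Then there is a sort $\sigma$, neither of whose nodes lies in $B$, with the following property. If $\sigma\subseteq O$, the legs at both nodes of $\sigma$ have sort $\sigma$, and all other open positions lie in $B$, then the gate is clean at both nodes of $\sigma$.*

*Proof.* If some other branch at $a$ is mixed, apply Lemma 11.6 to it.

Otherwise the $T$-nodes not lying in $B$ all lie in pure branches. They form a non-empty set $Z$, because $a$ is straddled. Take $t\in Z$ as in Lemma 11.8, where now $B(a,z)=B$, and put $\sigma=\{t,a\}$. As $\delta_O(t)=\delta(t)=d(t,a)$, inequality (3) holds at $t$ and at $a$. Condition (C2) is vacuous at $t$, and holds at $a$ by the choice of $t$. ∎

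We complete the proof of Theorem 11 by considering three cases.

**Case 1: there are at least two straddled nodes.** Take two of them, $a$ and $a'$, at maximal distance. All straddled nodes other than $a$ lie in $B(a,a')$. So does a node with the label opposite to that of $a$, namely $a'$ itself or one of two nodes straddling $a'$.

Lemma 11.9, or its dual, therefore gives a sort $\sigma$ for $a$ and $B(a,a')$. Symmetrically, it gives a sort $\sigma'$ for $a'$ and $B(a',a)$. The nodes of $\sigma'$ lie in $B(a,a')$, and those of $\sigma$ lie in $B(a',a)$.

Hence the gate with $O=\sigma\cup\sigma'$, in which each open position has the sort containing it, is clean. Its clause is
$$\neg z_1\vee z_2\vee\neg z_1'\vee z_2',$$
with $z_1,z_2$ of sort $\sigma$ and $z_1',z_2'$ of sort $\sigma'$. Falsifying suitable literals by unit clauses links the two sorts and yields both the AND and the OR clause. So $q$ encodes 3CNF.

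In the remaining cases $a$ is the only straddled node. By duality, we assume that it is an $F$-node.

**Case 2: some branch $B$ at $a$ is mixed.** Take $\sigma$ from Lemma 11.9, and $\sigma'$ from Lemma 11.6 applied to $B$. The gate with $O=\sigma\cup\sigma'$ is clean, and we conclude as in Case 1.

**Case 3: no branch at $a$ is mixed.** Then all $T$-nodes lie in pure branches, and there are at least two such branches. Let $Z_1$ be the branch of a $T$-node nearest to $a$. Let $Z_2$ be the branch of a $T$-node nearest to $a$ among those not lying in $Z_1$.

For $i=1,2$, Lemma 11.8 gives a $T$-node $t_i$ in $Z_i$ such that $Z_{3-i}$ does not map into the $F$-coloured chain of sort $\sigma_i=\{t_i,a\}$ with $a$ sent to the $T$-end. For each $i$, consider the gate with
$$O=\{t_1,t_2,a\},\qquad\sigma_{t_1}=\sigma_1,\qquad\sigma_{t_2}=\sigma_2,\qquad\sigma_a=\sigma_i.$$
Inequality (3) holds at all three positions, since $\delta_O(t_k)=\delta(t_k)=d(t_k,a)$ for $k=1,2$. Condition (C2) is vacuous at $t_1$ and $t_2$, and holds at $a$ by the choice of $t_i$.

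So both gates are AND-gates. Setting one input to true shows that $\sigma_1$ and $\sigma_2$ are linked. Hence $q$ encodes HORN.

If $q$ is a 2-CQ, then $a$ is between every other $F$-node and every $T$-node, so it is a hub in the dual sense. By the dual of Lemma 11.4, for at least one $i\in\{1,2\}$ there is an OR-gate with a single sort of the form $\{t_i,f'\}$. Since $t_i$ is not straddled, Lemma 11.3(2) links this sort with $\sigma_i$. Hence $q$ encodes 3CNF.

This proves Theorem 11, and with it Theorem 8. ∎

## 7. Conclusion

The four complexity classes found in [1] for directed paths exhaust the dd-sirups with a taut CQ. Within this class, the AC⁰ and coNP cases depend only on the labels of the query. Its shape affects only the boundary between NL and P. That boundary is easy to recognise for fork-free trees, and becomes coNP-complete once forks are allowed outside the backbone.

### 7.1. Next steps

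1. Classify tree-shaped dd-sirups with forks in the backbone. By Example 2, counting labels no longer suffices. L-complete queries also occur there [2].
2. Classify d-sirups with twins. Example 2 shows that this needs a new criterion even for directed paths.
3. Determine the complexity of recognising thin *ditree* CQs. The reduction in Theorem 7 uses edges pointing both towards and away from the backbone.
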